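\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Optimal Accuracy of Dynamic Average Consensus at a Given Broadcast Rate, and the Price of a Minimum Inter-event Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately $n$ agents on a fixed connected undirected graph can track the average of their reference signals when each may broadcast once per $\tau$ units of time. The signals have slope at most $\epsilon_2$ and amplitude at most $\epsilon_1\geq\epsilon_2\tau$, and do not depend on the random choices of the agents. Broadcasts arrive without delay or loss. The error is the worst-case long-run mean of the largest estimation error.
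First, when $\tau$ constrains the average inter-event interval, the optimal error is determined on every graph up to absolute constants. It is $\epsilon_2\tau(1/\rho+1/\sqrt n)$, where $\rho$ is the fractional connected domatic number. The lower bound covers all triggering rules and message formats.
Second, when $\tau$ is a minimum inter-event interval, the best deterministic scheme has error of order $\epsilon_2\tau$ on every graph, whereas a randomized time-triggered scheme achieves order $\epsilon_2\tau(s/d+1/\sqrt n)$. Here $d$ is the connected domatic number, $s=O(\log 2d)$, and $s\leq3$ if $d\leq n^{1/3}$. Given distinct labels and a common clock, these upper bounds need neither global information nor specific initialization.
Finally, two separations are proved. On some graphs, event-triggering beats all time-triggered schemes with the same minimum interval by an unbounded factor. On others, a minimum interval is worse than an average interval by an unbounded factor.
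\end{abstract}

\section{Introduction}\label{sec1}
In the dynamic average consensus (DAC) problem \cite{Spanos,Tutorial}, every agent measures one time-varying signal and must follow the average of all signals by talking to its neighbors. With continuous communication, nonsmooth algorithms track signals with bounded values and derivatives exactly \cite{Chen}, and adaptive versions need neither global information nor a special initial state \cite{George19}.

A digital network only allows broadcasts at discrete events, and event-based DAC was singled out as a challenge in \cite{Nowzari}. The schemes of \cite{Kia,Xing} keep the inter-event intervals bounded below and guarantee a bounded error. The scheme of \cite{George18} has vanishing error, but only excludes Zeno behavior. A positive minimum inter-event interval is compatible with exact convergence for static consensus \cite{Berneburg}, and has also been obtained for distributed observers \cite{Liu}.

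The starting point of this work is the paper of Xu, Duan, Wen and Sun \cite{Xu}. They ask whether DAC can have a positive minimum inter-event interval at no cost in accuracy, without global information or specific initialization, and they propose a mechanism for this purpose. As explained in Section~\ref{sec3.5}, their convergence proof has a gap, and some cost is unavoidable. The question is then how large the cost must be, which property of the network determines it, and whether a better triggering rule can reduce it.

The results above analyze particular algorithms, typically through the Laplacian spectrum, and so do not answer this question. Limits that hold for all algorithms are known in other models. Averaging with random agent replacements and a prescribed random communication process is treated in \cite{Monnoyer}. For a star with an unconstrained coordinator, Huang, Yi and Zhang \cite{Huang} show that randomization saves a factor $\sqrt n$ in the number of messages needed to track a sum of $n$ counters. The term $1/\sqrt n$ below is the counterpart of that saving. Censor-Hillel, Ghaffari and Kuhn \cite{CGK} show that packings of connected dominating sets determine the throughput of store-and-forward broadcasting, although network coding can do better.

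This paper bounds the best accuracy of DAC on an arbitrary graph, in the delay-free broadcast model and for the signal class of \cite{Xu}. Relative to the closest results, the contributions are the following.
\begin{enumerate}
\item In contrast to \cite{Kia,Xing,George18,Xu}, the error is optimized over all schemes. For a given average inter-event interval, the optimum is found on every graph up to absolute constants. Unlike the throughput bound in \cite{CGK}, the lower bound survives coding, and it also survives signaling by timing or silence.
\item In contrast to \cite{Huang}, a minimum inter-event interval can be imposed on every agent, including those that relay. Deterministic schemes then gain at most a constant factor from any topology. The error of a randomized scheme tends to zero, at a fixed interval, whenever the number of disjoint connected dominating sets tends to infinity.
\item The distinction between minimum and average intervals decides the value of event-triggering. Under an average constraint, it improves on randomized time-triggering by at most a constant factor. Under a minimum interval, the improvement is unbounded on a family of graphs. On a second family, no triggering rule can compensate for the minimum interval.
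\end{enumerate}

\section{Preliminaries}\label{sec2}
\subsection{Notation}
Probability and expectation are written $\PP$ and $\E$. For weights $w$ on the nodes, $w(S)=\sum_{i\in S}w_i$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. The residues modulo $K$ form the set $\mathbb{Z}_K$.

\subsection{Graph theory}
The agents are the nodes of a graph $\G$ with node set $\V=\{1,\ldots,n\}$. The subgraph induced by $S\subseteq\V$ is $\G[S]$.
\begin{assumption}\label{as1}
The graph $\G$ is undirected and connected, and $n\geq2$.
\end{assumption}

A set $S$ \emph{dominates} a node that belongs to $S$ or has a neighbor in $S$. It is a \emph{connected dominating set} (CDS) if it dominates all nodes and $\G[S]$ is connected. The \emph{connected domatic number} $d$ is the largest number of pairwise disjoint CDSs. Its fractional version is
\begin{align}\label{eq:rho}
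\rho=\max\Big\{\sum_{S}y_S:\ y_S\geq0,\ \sum_{S\ni i}y_S\leq1\ \ \forall i\in\V\Big\},
\end{align}
where $S$ ranges over the CDSs. Let $\kappa$ be the vertex connectivity. Every CDS meets every vertex cut, and a complete graph has $\rho=n=\kappa+1$. Hence
\begin{align}\label{eq:chain}
1\leq d\leq\rho\leq\kappa+1 .
\end{align}

\subsection{Reference signals}
Agent $i$ measures $r_i(t)\in\mathbb{R}$, and $\bar r(t)=\frac1n\sum_i r_i(t)$. Fix $\tau>0$ and positive constants $\epsilon_1,\epsilon_2$ with $\epsilon_2\tau\leq\epsilon_1$.
\begin{assumption}\label{as2}
Each $r_i$ is continuously differentiable, with $|r_i(t)|\leq\epsilon_1$ and $|\dot r_i(t)|\leq\epsilon_2$ for all $t\geq0$. The signals do not depend on the random choices of the agents.
\end{assumption}
Such a vector $r$ of signals is called admissible.

\subsection{Problem formulation}
A broadcast carries an arbitrary message and reaches all neighbors of the sender at once. To allow immediate replies, broadcasts have stamps $(t,l)\in[0,\infty)\times\mathbb{N}$, ordered lexicographically. The \emph{record} of an agent lists its stamps and messages.

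A \emph{scheme} has a random seed $\omega$, which all agents may read. To every $\omega$ and admissible $r$ it assigns, measurably, estimates $x_i(t)$ and records with finitely many broadcasts in bounded time. It must be causal in the following sense. Fix $\omega$, and let $r,r'$ satisfy $r_i=r_i'$ on $[0,t']$ for some $t'>t$.
\begin{itemize}
\item[(C1)] If the records of the neighbors of $i$ agree before the stamp $(t,l)$, then at that stamp agent $i$ is silent in both executions or sends the same message in both.
\item[(C2)] If those records agree up to and including time $t$, then $x_i(t)$ is the same in both executions.
\end{itemize}
Memory, computation and knowledge of $\G$ are unrestricted. Static, dynamic and adaptive event-triggered mechanisms are all covered. A scheme is \emph{deterministic} if it ignores $\omega$, and \emph{time-triggered} if its stamps do not depend on $r$.

The error of a scheme is
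\begin{align}
J&=\sup_{r}\ \limsup_{t\to\infty}\frac1t\int_0^t\E\,e(\varsigma)\,\mathrm{d}\varsigma,\label{eq:J}\\
e(t)&=\max_{i}|x_i(t)-\bar r(t)|,\notag
\end{align}
where $r$ ranges over admissible signals.

A scheme has \emph{minimum interval} $\tau$ if any two broadcasts of the same agent are always at least $\tau$ apart. It has \emph{average interval} $\tau$ if there is a constant $N_0$ such that, for all $r$ and $t$, each agent makes at most $N_0+t/\tau$ broadcasts in $[0,t)$ in expectation. The objective is to estimate the infimum of $J$ over four classes:
\begin{itemize}
\item $J_{\rm avg}$: all schemes with average interval $\tau$;
\item $J_{\min}$: all schemes with minimum interval $\tau$;
\item $J_{\rm tt}$: time-triggered schemes with minimum interval $\tau$;
\item $J_{\det}$: deterministic schemes with minimum interval $\tau$.
\end{itemize}
Clearly $J_{\rm avg}\leq J_{\min}\leq\min\{J_{\rm tt},J_{\det}\}$.

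\section{Main results}\label{sec3}
The algorithm and its schedules are described first. The theorems and their consequences follow.

\subsection{Random-phase DAC algorithm}\label{sec3.1}
Divide time into \emph{frames} $[mT,(m+1)T)$, and each frame into $K$ \emph{slots} of length $h=T/K$. Slot $k$ is $[kh,(k+1)h)$. A \emph{design} specifies a random set $Z\subseteq\V$ of \emph{sensors}, drawn with density $\delta$, and independent uniform phases $\phi_i\in\mathbb{Z}_K$. It also specifies two CDSs $C_k,D_k$ for each slot, and assigns every agent to a member of $C_k$ that equals it or is adjacent to it.

Every broadcast of agent $i$ in frame $m$ includes its label and the sample $r_i(mT)$. Slot $k$ has three stages.
\begin{enumerate}
\item Each sensor with $\phi_i\equiv k \pmod K$ broadcasts the increment $g_i(k)=r_i(kh)-r_i((k-1)h)$, where $g_i(0)=0$. In the first slot of a frame, agents with no other duty in that frame also broadcast.
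\item The members of $C_k$ add up the increments of the agents assigned to them. They broadcast partial sums from the leaves to the root of a spanning tree of $\G[C_k]$, as in tree aggregation \cite{TAG}. The root broadcasts
\begin{align*}
u_k=\sum_{i\in Z,\ \phi_i\equiv k}g_i(k).
\end{align*}
In the first slot of frame $m+1$, the samples $r_i(mT)$ heard during frame $m$ are added up in the same messages, giving $\bar r(mT)$.
\item The members of $D_k$ repeat the totals along a spanning tree of $\G[D_k]$, starting from a member that equals the root of $C_k$ or is adjacent to it.
\end{enumerate}
These stages take at most $2n+1$ successive steps, placed at fixed offsets in the first half of the slot. Afterwards every agent knows the totals. If slot $k$ lies in frame $m+1$, every agent computes
\begin{align}\label{eq:xi}
\xi_k=\bar r(mT)+\frac{K}{\delta n}\sum_{l=mK+1}^{k}u_l
\end{align}
and sets $x_i(t)=\xi_k$ throughout slot $k+1$. Until the first such value is used, $x_i(t)=r_i(t)$. Thus an exact but old average is brought up to date by a random sample of recent increments.

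\subsection{Broadcast schedules}\label{sec3.2}
\emph{Design A.} Take $T=3\tau$, $K=\lfloor\rho\rfloor$, $\delta=1$ and $Z=\V$. Let $y$ be optimal in (\ref{eq:rho}). Independently for each slot, take $C_k=D_k=S$ with probability $y_S/\rho$. An agent makes at most $1+2K/\rho\leq3$ broadcasts per frame in expectation, so the scheme has average interval $\tau$.

\emph{Design B.} Under a minimum interval, an agent that has just relayed cannot report, so the two duties are separated. Take $T=\tau$ and
\begin{align}
\delta&=\frac14\min\Big\{1,\frac{d^2}{n}\Big\},\qquad K=\Big\lfloor\frac{d}{8s}\Big\rfloor,\notag\\
s&=\Big\lceil\frac{\ln(8n)}{\ln(2\max\{1,n/d^2\})}\Big\rceil.\label{eq:s}
\end{align}
If $K=0$, use Design C instead. Otherwise, put each agent in $Z$ independently with probability $\delta$, and condition on the event that $\V\setminus Z$ contains $2K$ disjoint CDSs of $\G$. Appendix~\ref{app2} shows that this event has probability at least $1/2$. Use these sets as $C_k,D_k$, with period $K$ in $k$. Every agent then broadcasts periodically, with period exactly $\tau$.

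\emph{Design C.} This deterministic scheme uses one spanning tree of $\G$ and has period $5\tau/2$. Samples taken at the start of a period are summed toward the root at offsets in $[0,\tau/4)$. Their average is sent back at offsets in $[5\tau/4,3\tau/2)$ and is held as the estimate. The scheme has minimum interval $\tau$. Once an average has arrived, the one in use is at most $4\tau$ old, so $e(t)\leq4\epsilon_2\tau$.

\subsection{Self-configuration}\label{sec3.3}
Suppose that each agent knows only $\tau$, its own distinct label, and the common time. The agents work in epochs $j=1,2,\ldots$, and erase their memory at the start of each.

Epoch $j$ opens with $2j+1$ rounds of length $\tau$, with one broadcast per agent at the start of each round. In the first round the agents send their labels. In the next $j$ rounds they send all edges they know. An agent whose label is the smallest in the graph it has learned then draws a design for that graph. In the last $j$ rounds, each agent forwards the design whose author has the smallest label it has seen.

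Each agent then follows its design for a time $3j^2\tau$ and pauses for a time $\tau$. Missing messages count as zero, and an agent without an assigned role stays silent. Whenever no estimate is available, $x_i(t)=r_i(t)$.

In every epoch $j\geq n$, all agents follow one correct design for $\G$. If finitely many link failures split the network, the same is eventually true in each component.

\subsection{Main theorems}\label{sec3.4}
\begin{theorem}\label{thm1}
Under Assumptions~\ref{as1} and \ref{as2},
\begin{align}\label{eq:thm1}
\frac{1}{1300}\Big(\frac1\rho+\frac1{\sqrt n}\Big)\leq\frac{J_{\rm avg}}{\epsilon_2\tau}\leq12\Big(\frac1\rho+\frac1{\sqrt n}\Big).
\end{align}
The time-triggered Design A satisfies the upper bound, also when it is run with the self-configuration of Section~\ref{sec3.3}.
\end{theorem}

\begin{theorem}\label{thm2}
Under Assumptions~\ref{as1} and \ref{as2},
\begin{align}\label{eq:thm2}
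\frac{1}{1300}\Big(\frac1\rho+\frac1{\sqrt n}\Big)\leq\frac{J_{\min}}{\epsilon_2\tau}\leq\frac{J_{\rm tt}}{\epsilon_2\tau}\leq38\Big(\frac sd+\frac1{\sqrt n}\Big).
\end{align}
The number $s$ in (\ref{eq:s}) is at most $4+3\log_2d$, and at most $3$ if $d\leq n^{1/3}$. Moreover,
\begin{align}\label{eq:det}
\epsilon_2\tau/805\leq J_{\det}\leq4\epsilon_2\tau .
\end{align}
Designs B and C satisfy the respective upper bounds, also when they are run with self-configuration.
\end{theorem}

\begin{theorem}\label{thm3}
Under Assumption~\ref{as2}, for every $\vartheta>0$ there are connected graphs $\G_2$ and $\G_3$, depending on $\vartheta$ and $\epsilon_1/(\epsilon_2\tau)$, such that
\begin{enumerate}
\item on $\G_2$, $J_{\min}\leq\vartheta\epsilon_2\tau$ and $J_{\rm tt}\geq\epsilon_2\tau/151$;
\item on $\G_3$, $J_{\rm avg}\leq\vartheta\epsilon_2\tau$ and $J_{\min}\geq\epsilon_2\tau/302$.
\end{enumerate}
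\end{theorem}

The three theorems are proved in Appendices~\ref{app1}, \ref{app2} and \ref{app3}.

\subsection{Some discussions}\label{sec3.5}
Table~\ref{tab1} compares the four classes of schemes.

\begin{table*}[!t]
\centering
\caption{Optimal error in units of $\epsilon_2\tau$, up to absolute constants.}
\label{tab1}
\renewcommand\arraystretch{1.3}
\begin{tabular}{l c c c c}
\hline
class of schemes & lower bound & upper bound & on $\G_2$ & on $\G_3$\\
\hline
average interval & $1/\rho+1/\sqrt n$ & $1/\rho+1/\sqrt n$ & $\leq\vartheta$ & $\leq\vartheta$\\
minimum interval & $1/\rho+1/\sqrt n$ & $s/d+1/\sqrt n$ & $\leq\vartheta$ & $1$\\
minimum interval, time-triggered & $1/\rho+1/\sqrt n$ & $s/d+1/\sqrt n$ & $1$ & $1$\\
minimum interval, deterministic & $1$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table*}

\subsubsection{Discussion on the minimum inter-event interval}
Every graph has $d=\Omega(\kappa/\log^2n)$ disjoint CDSs \cite{CGGHK}. By (\ref{eq:chain}) and (\ref{eq:thm2}), $J_{\min}$ is therefore always within a factor $O(\log^3n)$ of $\epsilon_2\tau(1/\kappa+1/\sqrt n)$. It is determined up to constants when $d\asymp\rho$ and $d\leq n^{1/3}$, and also when $d\geq\sqrt n\ln n$.

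A formula for $J_{\min}$ that is exact up to constants on all graphs is not obtained here. Along a sequence of graphs with $\tau$ fixed, $d\to\infty$ is sufficient for $J_{\min}\to0$, and $\rho\to\infty$ is necessary. Theorem~\ref{thm3} shows that the first condition is not necessary and the second is not sufficient. The graphs used there are very large, and serve only to separate the classes.

\subsubsection{Discussion on the triggering rule}
The arguments in \cite{Xu} would give, for fixed initial data, a deterministic scheme with zero error and one minimum interval for all admissible signals. This is ruled out by (\ref{eq:det}). The Lyapunov function in \cite[Appendix A]{Xu} contains the sum of the triggering functions. That sum jumps upward at every event, and the jumps are omitted when the derivative is integrated.

The gain from event-triggering in Theorem~\ref{thm3} comes from silence. An agent that could broadcast, but does not, conveys a bit without starting a new waiting period. Theorem~\ref{thm1} shows that this is worth at most a constant factor when only the average rate is constrained.

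\subsubsection{Discussion on the implementation}
During tracking, a message holds a label and at most three real numbers. Self-configuration uses longer messages, and no claim is made that an optimal design can be computed efficiently. The upper bounds contain no diameter term because forwarding is instantaneous, as it is in \cite{Kia,George18,Xu}. The stages of Section~\ref{sec3.1} tolerate a delay per hop below $h/(4n+2)$.

\section{Examples}\label{sec4}
The theorems are now evaluated on standard topologies. In each case, the stated order holds for $J_{\rm avg}$, $J_{\min}$ and $J_{\rm tt}$.

\subsection{Sparse and complete graphs}
Trees, grids and all other planar graphs have $\kappa\leq5$. Their optimal error is of order $\epsilon_2\tau$, whatever their size. A complete graph has $d=\rho=n$, and its optimal error is of order $\epsilon_2\tau/\sqrt n$. By (\ref{eq:det}), deterministic schemes lose a factor of order $\sqrt n$ there.

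\subsection{Rings and random regular graphs}
Place the agents on a ring and join each to the $k$ nearest agents on either side, where $k$ divides $n$ and $2\leq k\leq n^{1/3}$. The residue classes modulo $k$ are disjoint CDSs, so $k\leq d\leq\rho\leq2k+1$. The optimal error is of order $\epsilon_2\tau/k$.

Now take a random $2k$-regular graph, with $k$ a large constant and $n\to\infty$. With high probability it has $\Omega(k/\ln k)$ disjoint CDSs, and all its dominating sets have $\Omega(n\ln k/k)$ nodes; see \cite[Section 1]{DK}. The second fact gives $\rho=O(k/\ln k)$. The optimal error is thus of order $\epsilon_2\tau\ln k/k$.

The ring has algebraic connectivity $O(k^3/n^2)$, while the random graph is an expander. Nevertheless, at equal degree, the ring admits an error that is smaller by a factor of order $\ln k$.

\section{Conclusion}\label{sec5}
For bounded signals with bounded slope and delay-free broadcasts, the optimal DAC error at a given average broadcast rate has been determined on every connected graph, up to absolute constants. It depends on the number of agents and on how many connected dominating sets the graph can support. Under a minimum inter-event interval, the optimum has been determined up to constants for deterministic schemes, and up to a polylogarithmic factor in general. In that setting, both the cost of the interval and the benefit of event-triggering can be unbounded. Substantial transmission delays, and a constant-factor formula for $J_{\min}$, remain to be studied.

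\appendices
\section{Proof of Theorem~\ref{thm1}}\label{app1}
Four lemmas are needed. The first bounds the error of the algorithm.

\begin{lemma}\label{le1}
Let $Z$ contain each agent independently with probability $\delta$, possibly conditioned on an event about $Z$ of probability at least $1/2$. Then the algorithm of Section~\ref{sec3.1} satisfies
\begin{align*}
\E\big(\xi_k-\bar r(kh)\big)^2&\leq8\epsilon_2^2T^2/(\delta n), && k\geq K,\\
\E\,e(t)&\leq\epsilon_2T\big(2/K+3/\sqrt{\delta n}\big), && t\geq2T .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let slot $k$ lie in frame $m+1$, and put
\begin{align*}
Y_i=\frac K\delta\sum_{l=mK+1}^{k}\mathbf{1}\{i\in Z,\ \phi_i\equiv l\}\,g_i(l).
\end{align*}
Without conditioning, the $Y_i$ are independent and $\E Y_i=r_i(kh)-r_i(mT)$. By (\ref{eq:xi}),
\begin{align*}
\xi_k-\bar r(kh)=\frac1n\sum_{i=1}^n(Y_i-\E Y_i).
\end{align*}
Each phase occurs at most twice in the sum defining $Y_i$, and $|g_i(l)|\leq\epsilon_2h$. Hence $|Y_i|\leq(2\epsilon_2T/\delta)\mathbf{1}\{i\in Z\}$, and the mean square error is at most $4\epsilon_2^2T^2/(\delta n)$. Conditioning at most doubles it. The second bound follows because $|\bar r(t)-\bar r(kh)|\leq2\epsilon_2h$ in slot $k+1$.
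\end{IEEEproof}

For the lower bounds, choose $h\leq\tau$ and consider the \emph{windows} $I_k=[kh,(k+1)h)$. Let $B_k$ be the set of agents that broadcast in $I_k$. The \emph{$k$-transcript} consists of all records before time $(k+1)h$. Part 2) of the next lemma is the rectangle property of communication complexity \cite{KN}.

\begin{lemma}\label{le2}
Fix $\omega$ and $k$.
\begin{enumerate}
\item Let $r,r'$ agree on $[0,kh]$, and let $r_i=r_i'$ for $i\notin A$. Let $\Delta$ be the set of agents whose records differ in the two $k$-transcripts. Then each member of $\Delta$ broadcasts in $I_k$ in at least one execution, and every component of $\G[\Delta]$ meets $A$.
\item If $r,r'$ have the same $k$-transcript, so does every $r''$ with $r_i''\in\{r_i,r_i'\}$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By (C1), the first difference between the transcripts cannot occur before time $kh$. This proves the first claim. In a component of $\G[\Delta]$, take an agent whose record differs earliest. Its neighbors lie in that component or outside $\Delta$, so their records agree before that stamp. By (C1), the agent lies in $A$.

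For part 2), suppose that the transcript of $r''$ first departs from the common one through an action of agent $i$. Comparing with whichever of $r,r'$ has the same $i$th signal contradicts (C1).
\end{IEEEproof}

The test signals are built from
\begin{align*}
\psi(t)=\frac{\epsilon_2h}{\pi}\sin^2\frac{\pi t}{h}.
\end{align*}
Its mean over a window is $\epsilon_2h/(2\pi)$. Any signal that equals $0$ or $\psi$ on each window is admissible and takes values in $[0,\epsilon_2\tau]$.

Put $\bar e=\min\{e,\epsilon_2\tau\}$. If $r$ is a random test signal independent of $\omega$, the reverse Fatou lemma gives
\begin{align}\label{eq:fatou}
J\geq\limsup_{t\to\infty}\frac1t\int_0^t\E\,\bar e(\varsigma)\,\mathrm{d}\varsigma,
\end{align}
where the expectation is over both $r$ and $\omega$.

The \emph{$A$-test} uses independent uniform bits $b=(b_0,b_1,\ldots)$. On $I_k$ it sets $r_i=b_k\psi$ for $i\in A$, and $r_i=0$ otherwise. Let $b^{(k)}$ be $b$ with bit $k$ flipped. Window $k$ is \emph{missed} if some agent has the same estimate throughout $I_k$ under $b$ and $b^{(k)}$. By (C2), this happens whenever an agent outside $A$ has no neighbor in the set $\Delta$ of Lemma~\ref{le2} for these two inputs.

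\begin{lemma}\label{le3}
If $|A|\geq n/3$, then
\begin{align*}
J\geq\frac{\epsilon_2h}{12\pi}\ \liminf_{N\to\infty}\frac1N\sum_{k<N}\PP(\text{window $k$ is missed}).
\end{align*}
\end{lemma}
\begin{IEEEproof}
On $I_k$, the two averages differ by at least $\psi/3$. If the window is missed, the two values of $\bar e(t)$ therefore sum to at least $\psi(t)/3$. Flipping bit $k$ preserves both the distribution and this event. Thus $\E\,\bar e(t)$ is at least $\psi(t)/6$ times the probability of the event. Now apply (\ref{eq:fatou}).
\end{IEEEproof}

The agents that broadcast in a window need not form a connected set, since different regions may estimate the average separately. The next lemma handles this by choosing one set $A$ from which it is costly to reach everybody. Call $S$ \emph{$A$-rooted} if every component of $\G[S]$ meets $A$ and $S$ dominates every node outside $A$.

\begin{lemma}\label{le4}
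Let $w\geq0$ satisfy $w(S)\geq1$ for every CDS $S$. Then there is a set $A$ with $|A|\geq n/3$ such that every $A$-rooted set has weight at least $1/3$.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda=\{i:w_i<1/3\}$. Only rooted sets contained in $\Lambda$ need to be considered.

\emph{Case 1: $\Lambda$ contains no CDS.} Suppose that $\G[\Lambda]$ has at least two components. Let $U$ be a smallest one, and take $A=\V\setminus U$. An $A$-rooted subset of $\Lambda$ would avoid $U$, and then could not dominate the nodes of $U$.

If instead $\G[\Lambda]$ is empty or connected, some node $v$ is not dominated by $\Lambda$. Take $A=\V\setminus\{v\}$. In both situations $|A|\geq n/2$, and $\Lambda$ contains no $A$-rooted set.

\emph{Case 2: $\Lambda$ contains a CDS.} Let $S^*\subseteq\Lambda$ be one of least weight $\mu\geq1$. Extend a spanning tree of $\G[S^*]$ to a spanning tree $\mathcal{T}$ of $\G$ by attaching all other nodes as leaves. Choose a centroid $c$, so that each component of $\mathcal{T}-c$ has at most $n/2$ nodes. We may take $c\in S^*$, because a leaf is not a centroid if $n\geq3$, and both nodes are centroids if $n=2$.

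Starting from $\mathcal{T}_1=\{c\}$, add components of $\mathcal{T}-c$ in decreasing order of size until $|\mathcal{T}_1|\geq n/3$. Let $\mathcal{T}_2$ consist of $c$ and the remaining components. If at most one component was added, then $|\mathcal{T}_2|\geq n/2$. Otherwise all components have fewer than $n/3$ nodes, so $|\mathcal{T}_1|<2n/3$. In either case both subtrees have at least $n/3$ nodes.

Each set $Q_j=\mathcal{T}_j\cap S^*$ is connected and dominates $\mathcal{T}_j$. Also $w(Q_1)+w(Q_2)=\mu+w_c$. Choose $j$ with $w(Q_j)\leq(\mu+1/3)/2$, and let $A$ be the node set of $\mathcal{T}_j$.

If $S\subseteq\Lambda$ is $A$-rooted, each of its components meets $Q_j$ or is adjacent to it. Hence $S\cup Q_j$ is a CDS contained in $\Lambda$, and
\begin{align*}
w(S)\geq\mu-w(Q_j)\geq(\mu-1/3)/2\geq1/3 .
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Consider any scheme with average interval $\tau$.

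\emph{The term $1/\rho$.} Linear programming duality for (\ref{eq:rho}) gives $w\geq0$ with $w(\V)=\rho$ and $w(S)\geq1$ for every CDS $S$. Take $A$ from Lemma~\ref{le4}, and apply the $A$-test with $h=\tau/(12\rho)$.

If window $k$ is not missed, every node outside $A$ has a neighbor in $\Delta$. By Lemma~\ref{le2}, $\Delta$ is then $A$-rooted, so $w(\Delta)\geq1/3$. Moreover, $\Delta\subseteq B_k(b)\cup B_k(b^{(k)})$. Markov's inequality gives
\begin{align*}
\PP(\text{window $k$ is not missed})\leq6\,\E\,w(B_k).
\end{align*}
The rate constraint gives $\sum_{k<N}\E\,w(B_k)\leq\rho N_0+N/12$. The lower limit in Lemma~\ref{le3} is therefore at least $1/2$, and
\begin{align}\label{eq:low1}
J\geq\frac{\epsilon_2\tau}{288\pi\rho}.
\end{align}

\emph{The term $1/\sqrt n$.} Take $h=\tau/4$, and set $r_i=b_{i,k}\psi$ on $I_k$, with independent uniform bits $b_{i,k}$. Let $F_k$ be the set of agents $i\neq1$ for which flipping $b_{i,k}$ leaves the $k$-transcript unchanged.

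If $i\neq1$ is silent in $I_k$ both before and after this flip, then Lemma~\ref{le2} with $A=\{i\}$ gives $\Delta=\emptyset$, so $i\in F_k$. Hence
\begin{align}\label{eq:free}
\E|F_k|\geq\sum_{i\neq1}\big(1-2\PP(i\in B_k)\big).
\end{align}
By the rate constraint, the averages of $\E|F_k|$ over $k<N$ have lower limit at least $(n-1)/2\geq n/4$.

Condition on $\omega$, the bits of the other windows, $b_{1,k}$, and the $k$-transcript. By Lemma~\ref{le2}, the compatible bit vectors for window $k$ form a product set. Thus $F_k$ is determined, its bits are independent and uniform, and the remaining bits are fixed. By (C2), $x_1$ is determined on $I_k$.

With $f=|F_k|$, the value $\bar r(t)$ is then a constant plus $\psi(t)R_f/(2n)$, where $R_f$ is a sum of $f$ independent random signs. Since $\E R_f^2=f$ and $\E R_f^4\leq3f^2$, H\"older's inequality gives
\begin{align*}
\E|R_f|\geq\sqrt{f/3}\geq f/\sqrt{3n}.
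\end{align*}
By symmetry, $\E|R_f-a|\geq\E|R_f|$ for every real $a$. Also $\bar e(t)\geq|x^\circ(t)-\bar r(t)|$, where $x^\circ$ is the projection of $x_1$ onto $[0,\epsilon_2\tau]$. Removing the conditioning yields
\begin{align*}
\E\,\bar e(t)\geq\frac{\psi(t)\,\E|F_k|}{2\sqrt3\,n^{3/2}},\qquad t\in I_k .
\end{align*}
It follows from (\ref{eq:fatou}) that
\begin{align}\label{eq:low2}
J\geq\frac{\epsilon_2\tau}{64\sqrt3\,\pi\sqrt n}.
\end{align}
As $288\pi+64\sqrt3\,\pi<1300$, (\ref{eq:low1}) and (\ref{eq:low2}) give the lower bound in (\ref{eq:thm1}).

\emph{The upper bound.} Apply Lemma~\ref{le1} with $T=3\tau$, $K\geq\rho/2$ and $\delta=1$.

With self-configuration, this bound holds in every epoch $j\geq n$, except during a time $O(j\tau)$ in which $e\leq2\epsilon_1$. Epoch $j$ lasts at least $3j^2\tau$, so the exceptional times have density zero and do not affect (\ref{eq:J}). The expected number of broadcasts of an agent in such an epoch is at most the length of the epoch divided by $\tau$. An unfinished frame and the epochs $j<n$ only contribute to $N_0$.
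\end{IEEEproof}

\section{Proof of Theorem~\ref{thm2}}\label{app2}
The following lemma shows that a few CDSs together survive the removal of the sensors. The device of joining components through at most two new nodes is taken from \cite{CGK}.

\begin{lemma}\label{le5}
Let $S_1,\ldots,S_{2s}$ be disjoint CDSs, and let $Z$ contain each node independently with probability $\delta$. If $n(2\delta)^s\leq1/8$, then $(S_1\cup\cdots\cup S_{2s})\setminus Z$ is a CDS of $\G$ with probability at least $3/4$.
\end{lemma}
\begin{IEEEproof}
Put $X_j=(S_1\cup\cdots\cup S_j)\setminus Z$. Every node is dominated by each of $S_1,\ldots,S_s$. Hence $X_s$ fails to dominate $\V$ with probability at most $n\delta^s\leq1/8$.

Let $s\leq j<2s$, and condition on a dominating set $X_j$ with $N$ components. Assign each node of $S_{j+1}$ to an adjacent component, and contract each component together with its assigned nodes. The resulting graph on $N$ nodes is connected, because $S_{j+1}$ is a CDS. Choose a spanning tree in it.

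Each of the $N-1$ tree edges is an edge of $\G$ with at most two ends in $S_{j+1}$. It joins its two components within $X_{j+1}$ unless one of these ends lies in $Z$, which has probability at most $2\delta$. No new component appears, since $X_j$ is dominating. The expected number of components of $X_{j+1}$, minus one, is thus at most $2\delta(N-1)$.

Iterating $s$ times, and given that $X_s$ is dominating, $X_{2s}$ is disconnected with probability at most $n(2\delta)^s\leq1/8$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
The lower bound in (\ref{eq:thm2}) follows from Theorem~\ref{thm1}.

\emph{The upper bounds.} Design C gives $J_{\det}\leq4\epsilon_2\tau$. If $K=0$ in (\ref{eq:s}), then $4<32s/d$, so this design also satisfies (\ref{eq:thm2}).

Let $K\geq1$, so that $K\geq d/(16s)$. Form $4K$ groups of $2s$ sets from $d$ disjoint CDSs. The choice (\ref{eq:s}) ensures $n(2\delta)^s\leq1/8$. By Lemma~\ref{le5}, the expected number of groups that fail to leave a CDS outside $Z$ is at most $K$. With probability at least $1/2$, at least $2K$ groups therefore succeed. Lemma~\ref{le1} now applies to Design B and gives
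\begin{align*}
\frac{\E\,e(t)}{\epsilon_2\tau}\leq\frac{32s}{d}+6\max\Big\{\frac1d,\frac1{\sqrt n}\Big\}\leq38\Big(\frac sd+\frac1{\sqrt n}\Big)
\end{align*}
for $t\geq2\tau$.

If $d\leq n^{1/3}$, then $2n/d^2\geq(8n)^{1/3}$, so $s\leq3$. Otherwise $s\leq4+\log_2n\leq4+3\log_2d$.

Self-configuration preserves these error bounds, as in Appendix~\ref{app1}. It also preserves the minimum interval in every epoch. Each agent follows at most one design per epoch, and a time of at least $\tau$ separates tracking from the configuration broadcasts on both sides.

\emph{The deterministic lower bound.} Use $h=\tau/4$ and the signals $r_i=b_{i,k}\psi$. The bits are fixed successively on the intervals $[m\tau,(m+1)\tau)$.

Given the earlier bits, first draw those of the four current windows uniformly. Each agent broadcasts at most once in these windows. Summing (\ref{eq:free}) over them gives
\begin{align*}
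\sum_k\E|F_k|\geq2(n-1)\geq n .
\end{align*}
Hence $|F_k|\geq n/4$ for some choice of the bits and one of the four windows.

Set the bits $b_{i,k}$, $i\in F_k$, all to $0$ or all to $1$. By Lemma~\ref{le2} and (C2), both choices give the same $x_1$ on $I_k$, while the averages differ by at least $\psi/4$. For one of them,
\begin{align*}
\int_{I_k}e(t)\,\mathrm{d}t\geq\frac18\cdot\frac{\epsilon_2h^2}{2\pi}=\frac{\epsilon_2\tau^2}{256\pi}.
\end{align*}
Keep that choice and continue. By causality, later bits do not change this integral. The resulting admissible signal gives $J\geq\epsilon_2\tau/(256\pi)\geq\epsilon_2\tau/805$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm3}}\label{app3}
Let $p\in\{2,3\}$, and let $\Sigma$ be a finite set with at least three elements. The graph $\G_p$ has three kinds of nodes.
\begin{itemize}
\item The set $H$ of \emph{hubs} consists of the $p$-element subsets of $\Sigma$.
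\item For each family of hubs that covers $\Sigma$, there is one \emph{listener}, adjacent to exactly those hubs.
\item A further set $M$ of nodes forms a clique together with $H$.
\end{itemize}
The size of $M$ is chosen last, and always $|M|\geq n/3$. The following property will be used twice.

\begin{lemma}\label{le6}
If $H$ is the union of $p$ families, then one of them covers $\Sigma$, and hence is the neighborhood of a listener.
\end{lemma}
\begin{IEEEproof}
Otherwise, choose an uncovered element for each family. A hub containing all the chosen elements belongs to none of the families.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm3}]
Both lower bounds use the $M$-test with $h=\tau/2$. Under a minimum interval, $B_{2m}$ and $B_{2m+1}$ are then disjoint in every execution.

\emph{Time-triggered schemes on $\G_2$.} The families $H\setminus B_{2m}$ and $H\setminus B_{2m+1}$ have union $H$, and do not depend on the signals. By Lemma~\ref{le6}, some listener hears nothing in one of the two windows, whatever the bits are. That window is missed. Lemma~\ref{le3} gives $J_{\rm tt}\geq\epsilon_2\tau/(48\pi)\geq\epsilon_2\tau/151$.

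\emph{Minimum interval on $\G_3$.} Fix $\omega$ and the bits before window $2m$. Let $B^0$ and $B^1$ be the sets of hubs that broadcast in $I_{2m}$ when $b_{2m}=0$ and $b_{2m}=1$. By Lemma~\ref{le6}, one of $B^0$, $B^1$ and $H\setminus(B^0\cup B^1)$ is the neighborhood of a listener.

If it is the last set, window $2m$ is missed. If it is $B^a$, then $b_{2m}=a$ with probability $1/2$. In that event, all neighbors of the listener must be silent in $I_{2m+1}$ for both values of $b_{2m+1}$, so window $2m+1$ is missed. The lower limit in Lemma~\ref{le3} is thus at least $1/4$, and $J_{\min}\geq\epsilon_2\tau/(96\pi)\geq\epsilon_2\tau/302$.

\emph{Average interval on $\G_3$.} For each element of $\Sigma$, the hubs containing it form a CDS. Every hub lies in three of these sets, so $n\geq\rho\geq|\Sigma|/3$. By Theorem~\ref{thm1}, $J_{\rm avg}\leq\vartheta\epsilon_2\tau$ once $\Sigma$ is large.

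\emph{An event-triggered scheme on $\G_2$.} Choose an integer $K\geq\max\{2,6/\vartheta\}$, and now put
\begin{align*}
h=\tau/K,\qquad\Sigma=\mathbb{Z}_K\times\{0,1\}^{\mathbb{Z}_K}.
\end{align*}
The agents of $M$ run the algorithm of Section~\ref{sec3.1} among themselves, with $T=\tau$ and $\delta=1/2$. The sets $C_k,D_k$ are $2K$ distinct single nodes of $M\setminus Z$, used periodically. For $|M|\geq4K$, these exist with probability at least $1/2$, and $Z$ is conditioned on this event.

Let $\bar r_M$ be the average over $M$, and put $\eta_k=\xi_k-\bar r_M(kh)$. Lemma~\ref{le1} gives $\E|\eta_k|\leq5\epsilon_2\tau/\sqrt{|M|}$. All agents of $M\cup H$ know $\xi_k$ by the middle of slot $k$.

These agents encode $\xi_k$ by one bit per slot. With $\theta=2\epsilon_2h$ and $q_K=0$, let
\begin{align*}
a_k=\mathbf{1}\{\xi_k\geq q_k\},\quad q_{k+1}=q_k+\theta(2a_k-1),\quad k\geq K .
\end{align*}
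The \emph{state} of slot $k$ is $(k\bmod K,\beta)\in\Sigma$. Here $\beta_j$ is the last bit $a_l$ with $l<k$ and $l\equiv j\pmod K$, or $0$ if there is none.

The hubs use the following triggering rule. Suppose that the current state is $\sigma=(j,\beta)$. A hub that does not contain $\sigma$ is silent. The hub $\{\sigma,\sigma'\}$, where $\sigma'=(j',\beta')$, broadcasts its label at time $(k+3/4)h$ if and only if
\begin{align}\label{eq:trigger}
a_k\neq\beta'_j .
\end{align}
After such a broadcast, none of the next $K-1$ states equals $\sigma$, because their first entries differ from $j$. None equals $\sigma'$ either, because their stored $j$th bit is $a_k\neq\beta'_j$. Every hub therefore has minimum interval $\tau$. The agents of $M$ broadcast with period $\tau$, and the listeners never broadcast.

By induction, every listener knows the current state. One of its neighbors contains that state, and by (\ref{eq:trigger}) the broadcast or silence of this neighbor reveals $a_k$. Hence all agents can use $x_i(t)=q_k$ in slot $k$. Before slot $K$, they use $x_i(t)=0$.

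It remains to bound $v_k=q_k-\bar r_M(kh)$. One has
\begin{align*}
v_{k+1}=v_k+\theta(2a_k-1)-\zeta_k,\qquad|\zeta_k|\leq\theta/2,
\end{align*}
where $\zeta_k$ is the increment of $\bar r_M$ over the slot. The definition of $a_k$ gives
\begin{align*}
(2a_k-1)v_k\leq-|v_k-\eta_k|+|\eta_k|\leq-|v_k|+2|\eta_k| .
\end{align*}
Consequently,
\begin{align*}
v_{k+1}^2\leq v_k^2-\theta|v_k|+4\theta|\eta_k|+\tfrac94\theta^2 .
\end{align*}
Summing over $k$ shows that the long-run mean of $\E|v_k|$ is at most $\frac92\epsilon_2h+20\epsilon_2\tau/\sqrt{|M|}$.

Within a slot, $\bar r_M$ changes by at most $\epsilon_2h$. Also $|\bar r-\bar r_M|\leq2\epsilon_1(n-|M|)/n$. Therefore
\begin{align*}
J\leq\frac{11\epsilon_2\tau}{2K}+\frac{20\epsilon_2\tau}{\sqrt{|M|}}+\frac{2\epsilon_1(n-|M|)}{n}.
\end{align*}
The number $n-|M|$ depends only on $K$. For $M$ large enough, the right-hand side is at most $6\epsilon_2\tau/K\leq\vartheta\epsilon_2\tau$.
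\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Spanos} D. P. Spanos, R. Olfati-Saber, and R. M. Murray, ``Dynamic consensus on mobile networks,'' in \emph{Proc. 16th IFAC World Congress}, 2005.
\bibitem{Tutorial} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, and S. Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' \emph{IEEE Control Syst. Mag.}, vol. 39, no. 3, 2019.
\bibitem{Chen} F. Chen, Y. Cao, and W. Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 12, 2012.
\bibitem{George19} J. George and R. A. Freeman, ``Robust dynamic average consensus algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 11, 2019.
\bibitem{Nowzari} C. Nowzari, E. Garcia, and J. Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol. 105, 2019.
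\bibitem{Kia} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed event-triggered communication for dynamic average consensus in networked systems,'' \emph{Automatica}, vol. 59, 2015.
\bibitem{Xing} L. Xing \emph{et al.}, ``Robust event-triggered dynamic average consensus against communication link failures with application to battery control,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, no. 3, 2020.
\bibitem{George18} J. George, X. Yi, and T. Yang, ``Distributed robust dynamic average consensus with dynamic event-triggered communication,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.
\bibitem{Berneburg} J. Berneburg and C. Nowzari, ``Robust dynamic event-triggered coordination with a designable minimum inter-event time,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 8, 2021.
\bibitem{Liu} Y. Liu, X. Li, and S. Li, ``Distributed observers with dynamic event-triggered communication,'' arXiv:2604.10596, 2026.
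\bibitem{Xu} T. Xu, Z. Duan, G. Wen, and Z. Sun, ``A novel dynamic event-triggered mechanism for dynamic average consensus,'' arXiv:2311.13371, 2023.
\bibitem{Monnoyer} C. Monnoyer de Galland and J. M. Hendrickx, ``Fundamental performance limitations for average consensus in open multi-agent systems,'' arXiv:2004.06533, 2020.
\bibitem{Huang} Z. Huang, K. Yi, and Q. Zhang, ``Randomized algorithms for tracking distributed count, frequencies, and ranks,'' in \emph{Proc. ACM Symp. Principles of Database Systems}, 2012.
\bibitem{CGK} K. Censor-Hillel, M. Ghaffari, and F. Kuhn, ``A new perspective on vertex connectivity,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2014, pp. 546--561.
\bibitem{TAG} S. Madden, M. J. Franklin, J. M. Hellerstein, and W. Hong, ``TAG: A tiny aggregation service for ad-hoc sensor networks,'' in \emph{Proc. Symp. Operating Systems Design and Implementation}, 2002.
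\bibitem{CGGHK} K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn, ``Tight bounds on vertex connectivity under sampling,'' \emph{ACM Trans. Algorithms}, vol. 13, no. 2, 2017.
\bibitem{DK} N. Dragani\'c and M. Krivelevich, ``Disjoint connected dominating sets in pseudorandom graphs,'' arXiv:2410.16072, 2024.
\bibitem{KN} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\end{thebibliography}
\end{document}
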